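# A Distribution-Free Probabilistic Identification Result at the Exact Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is seldom told how its examples are distributed or how noisy they are. McCreath proved that a learner given both kinds of information identifies concepts in the limit, with probability one, provided the noise is constant and the hypothesis space is *g-sparse*. We remove all of these assumptions. For every uniformly decidable hypothesis space we construct one computable learner that knows neither the distribution nor the noise. It succeeds when labels and noise levels are chosen adaptively, when the noise level $\mu_t$ of the $t$'th example tends to 1, and when one label is arbitrarily rare. For computable noise levels it needs only that $\sum_t(1-\mu_t)^2$ diverge and that both labels occur infinitely often. Neither condition can be dropped. The same method shows that, for nontrivial concepts and distributions of full support, the classes identifiable under this noise are exactly those identifiable from a noise free informant. We also show that the Q-heuristic, which does use the distribution, reaches the same threshold for every prior and every label sequence, without sparseness.

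## 1 Introduction

How much noise a learner can bear might be expected to depend on what it knows about its environment. Gold's identification in the limit [9] assumes correct data, and Laird [14] extended it to randomly drawn examples with random label errors. McCreath [16] gave a more flexible model in which an oracle fixes the labels in advance. Each instance is then drawn either from the appropriate side of the target concept or, with a probability called the noise level, from the whole instance space.

The main result of [16], its Theorem 2, states that a Bayesian learner based on the Q-heuristic identifies the target with probability one, for every oracle. It assumes that:

- the hypothesis space is *g-sparse* with $g(i)=i^{-\alpha}$ and $\alpha<1$, so that the error of the $i$'th hypothesis, if nonzero, is at least of order $i^{-\alpha}$;
- the two noise levels are constants, bounded by a known $\epsilon<1$; and
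- the learner can compute the probability of each hypothesis under the instance distribution.

We let an adversary choose the label and the noise level $\mu_t$ of each example after seeing the earlier ones, and we prove the following.

- The Q-heuristic needs no sparseness, and it tolerates any noise bounds $\mu_t\le\epsilon_t$ with $\sum_t(1-\epsilon_t)^2=\infty$ (Theorem 1). This contains both theorems of [16].
- One computable learner reaches this threshold for all computable bounds at once, without knowing the bound or the distribution, provided both labels occur infinitely often (Theorem 2). This is our main result.
- The noise then costs nothing in learning power compared with Gold's noise free informant (Theorem 3).
- None of the conditions on the data in Theorem 2 can be dropped (Theorem 4).

For instance, it is enough that $\sqrt{m/\ln m}$ of the first $m$ examples be clean, at undisclosed positions chosen by the adversary, while the rest are pure noise. The power of the logarithm is optimal.

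Several general identification results are known. When the distribution and the noise are known exactly, the possible laws of the data form a countable family. Such families are treated by Angluin [1], Barron and Cover [2], and Vitányi and Chater [24]. Hutter [12] treats prediction for them without any independence assumption. Here each concept gives rise to uncountably many laws. Eventually correct decisions between composite hypotheses are studied by Cover [4], Dembo and Peres [6], and Leshem [15], for independent draws from a fixed distribution. The recent agnostic identification results of Høgsgaard and Pabbaraju [11] also assume such draws.

Noise of the present kind does not change which hypothesis has least balanced error [3, 17]. At *constant* noise a distribution-free learner can be assembled from this fact and the methods above, and we claim no novelty for that case. The closest work on changing data concerns sequential tests by betting. It covers drifting distributions [20, 22], a mean that fades towards a known value [7], and very unequal sample sizes [21]. The difficulty here is that three things happen together. The signal fades at an unknown and possibly critical rate, it fades towards an unknown value, and the second label may be too rare to estimate that value to the accuracy of the current signal. To our knowledge, neither identification nor the underlying test (Lemma 2) was known under these conditions. Borrowed techniques are credited where they are used.

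Section 2 gives the model. Section 3 treats the Q-heuristic, and section 4 the distribution-free learner and the lower bounds. Section 5 contains two examples, and section 6 discusses what remains open.

## 2 Probabilistic Identification in the Limit

Let $\mathbb N=\{1,2,\dots\}$, and let $X\subseteq\mathbb N$ be a decidable instance space with distribution $D$. For $A\subseteq X$ write $\theta(A)=D(A)$. Put $u_A=1_A/\theta(A)$ if $\theta(A)>0$, and $u_A=0$ otherwise. The labels Pos and Neg are written $+1$ and $-1$, and we set $A^{+1}=A$ and $A^{-1}=X\setminus A$.

A hypothesis space $H=(h_1,h_2,\dots)$ is assumed *uniformly decidable*: the relation $x\in h_i$ is decidable in $(i,x)$. We use the same symbol for a hypothesis and its extension. Given a target concept $c\subseteq X$, let $\mathrm{err}(h)=\theta(h\,\Delta\,c)$, and call $h$ *correct* if $\mathrm{err}(h)=0$. A learner maps SEQ, the set of finite sequences of labelled instances, into $H$. We say explicitly when it is computable. Expectation is written $\mathbf E$, and $\mathbf E_D$ denotes expectation under $D$.

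**Definition 1 (Source).** *A source for $(c,D)$ is a random sequence $(s_t,\mu_t,x_t)_{t\ge1}$ with a filtration $(\mathcal F_t)_{t\ge0}$. The label $s_t\in\{\pm1\}$ and the noise level $\mu_t\in[0,1]$ are $\mathcal F_{t-1}$-measurable, and $\theta(c^{s_t})>0$. The instance $x_t$ is $\mathcal F_t$-measurable, and*
$$\Pr(x_t=x\mid\mathcal F_{t-1})=D(x)\bigl(\mu_t+(1-\mu_t)\,u_{c^{s_t}}(x)\bigr).\tag{1}$$
*The source is* two-sided *if almost surely each label occurs infinitely often.*

The condition $\theta(c^{s_t})>0$ is implicit in [16], where it is needed to draw an instance from $c^{s_t}$. The learner sees $\sigma_m=(\langle x_t,s_t\rangle)_{t\le m}$ and never sees the noise levels.

**Definition 2 (Identification).** *A learner $M$ identifies $c$ from a source if, with probability one, there is a correct $h$ such that $M(\sigma_m)=h$ for all large $m$.*

**Definition 3 (Schedule).** *A schedule is a map $\gamma:\mathrm{SEQ}\times\{\pm1\}\to[0,1]$. It is* computable *if it is a total computable function with rational values. Write*
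$$\gamma_t=\gamma(\sigma_{t-1},s_t),\qquad V_m=\sum_{t\le m}\gamma_t^2,\qquad \eta_m=\frac1{V_m}\sum_{t\le m}\gamma_t(1-\mu_t),$$
*where $\eta_m$ is defined once $V_m>0$.*

*(a) A source* obeys *$\gamma$ if almost surely $V_m\to\infty$ and $1-\mu_t\ge\gamma_t$ for all $t$.*

*(b) A source is* informative *if, for some computable schedule, almost surely $V_m\to\infty$ and $\limsup_m\eta_m>0$.*

A source that obeys a computable schedule is informative, since then $\eta_m\ge1$. Its labels, its noise levels and $D$ need not be computable. Some familiar models are special cases.

**Constant noise:** The process $\mathrm{GEN}^O_{\langle\mu_p,\mu_n\rangle}$ of [16] takes $s_t$ from an oracle $O$, and sets $\mu_t$ to $\mu_p$ or $\mu_n$ according to the label. If $\mu_p,\mu_n\le\epsilon<1$, it obeys every constant schedule in $(0,1-\epsilon]$, so it is informative.

**Positive and unlabelled examples:** An unlabelled instance may be treated as a negative example with $\mu_t=1$. The schedule is then taken to be zero on the negative label.

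**Fading classification noise:** Let $0<\theta(c)<1$. Draw $x_t$ from $D$ and flip its label with probability $\xi_t\le\frac12$. Laird's model has constant $\xi_t$. Conditioning on the label gives (1) with $1-\mu_t\ge(1-2\xi_t)\theta(c^{s_t})$. The source is two-sided. It is informative if $(\xi_t)$ is a computable rational sequence with $\sum_t(1-2\xi_t)^2=\infty$.

We use two classical results.

*Ville's inequality* [23]. A nonnegative supermartingale with $Z_0=1$ satisfies $\Pr(\sup_m Z_m\ge a)\le1/a$ for all $a>0$. In particular, it is almost surely bounded.

*Kakutani's theorem* [13]. For each $t$ let $P_t$ and $P'_t$ be distributions on a countable set with the same support. If $\sum_t\sum_x(\sqrt{P_t(x)}-\sqrt{P'_t(x)})^2<\infty$, then $\prod_tP_t$ and $\prod_tP'_t$ have the same null sets.

## 3 Probabilistic Identification with the Q-heuristic

Let $P$ be a prior with $P(h)>0$ for every $h\in H$. Given a schedule, define
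$$Q_m(h)=\lg P(h)+\sum_{t\le m}\lg q_t(h),\qquad q_t(h)=1-\gamma_t+\gamma_t\,u_{h^{s_t}}(x_t).$$
For the constant schedule $1-\epsilon$ this is the Q-value of [16], and the following is the algorithm of that paper. As there, $\theta$ is available exactly.

> **Input:** $H$, the prior $P$, the function $\theta$, a schedule $\gamma$, and $\sigma_m$.
> **Output:** the hypothesis of least index among those maximizing $Q_m$.
>
> **Algorithm 1:** The Q-heuristic with a schedule

The learner's noise parameter need not equal the true noise level. The next lemma shows that an overestimate does no harm. Its first inequality is an instance of the central condition of van Erven et al. [8].

**Lemma 1.** *Let $A,B\subseteq X$ with $\theta(A)>0$. Let $0\le\mu\le\epsilon\le1$ and $\gamma=1-\epsilon$, and put $f_S=\epsilon+\gamma u_S$. Let $x$ have density $p=\mu+(1-\mu)u_A$ with respect to $D$, and let $R=f_B(x)/f_A(x)$. Then*
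$$\mathbf E R\le1\qquad\text{and}\qquad\mathbf E\sqrt R\le\exp\bigl(-\gamma^2\theta(A\,\Delta\,B)/8\bigr).$$

*Proof.* Write $p=wf_A$. On $A$ the function $w$ is a constant $w_1\ge1$. Off $A$ it is $w_0=\mu/\epsilon\le1$, where we take $w_0=0$ if $\epsilon=0$. We have $\mathbf E_D[wf_A]=1$ and $\mathbf ER=\mathbf E_D[wf_B]$. Also $\mathbf E_D[wu_A]=w_1$, while
$$\mathbf E_D[wu_B]=w_1\mathbf E_D[u_B]-(w_1-w_0)\mathbf E_D[u_B1_{X\setminus A}]\le w_1-(1-w_0)\theta(B\setminus A).$$
Therefore
$$1-\mathbf ER=\gamma\,\mathbf E_D[w(u_A-u_B)]\ge\gamma(1-w_0)\theta(B\setminus A)\ge0.$$

At each point of $A\,\Delta\,B$ with positive probability, one of $f_A,f_B$ equals $\epsilon$ and the other is at least 1. Since $1-\sqrt\epsilon\ge\gamma/2$,
$$\mathbf E(1-\sqrt R)^2=\mathbf E_D\bigl[w(\sqrt{f_A}-\sqrt{f_B})^2\bigr]\ge\tfrac{\gamma^2}4\bigl(\theta(A\setminus B)+w_0\theta(B\setminus A)\bigr).$$
Adding the last two displays gives $2(1-\mathbf E\sqrt R)\ge\gamma^2\theta(A\,\Delta\,B)/4$. Now use $1-y\le e^{-y}$. □

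**Theorem 1.** *Suppose $H$ contains a correct hypothesis. For every positive prior and every schedule $\gamma$, Algorithm 1 identifies $c$ from every source that obeys $\gamma$.*

*More precisely, let $h^*$ be the first of the correct hypotheses of largest prior, and put $\rho_h=P(h)/P(h^*)$. For every $z>0$,*
$$\Pr\bigl(\exists m:\ V_m\ge z,\ M(\sigma_m)\ne h^*\bigr)\le\sum_{h:\,\mathrm{err}(h)>0}\min\Bigl\{\rho_h,\ \sqrt{\rho_h}\,e^{-z\,\mathrm{err}(h)/8}\Bigr\}.\tag{2}$$

*Proof.* Almost surely, for all $t$, we have $D(x_t)>0$ and $q_t(h)=q_t(c)>0$ for every correct $h$. Since $q_t(h)\le1/D(x_t)$ and the prior is summable, only finitely many $h$ have $Q_m(h)\ge Q_m(h^*)$. Hence the maximum exists.

Put $L_m(h)=\prod_{t\le m}q_t(h)/q_t(c)$. The output can differ from $h^*$ only if $L_m(h)\ge1/\rho_h$ for some incorrect $h$. Apply Lemma 1 conditionally on $\mathcal F_{t-1}$, with $A=c^{s_t}$, $B=h^{s_t}$ and $\epsilon=1-\gamma_t$. It shows that
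$$L_m(h)\qquad\text{and}\qquad\sqrt{L_m(h)}\;e^{V_m\mathrm{err}(h)/8}$$
are nonnegative supermartingales starting at 1. Consider the event that $L_m(h)\ge1/\rho_h$ at some time with $V_m\ge z$. Ville's inequality, applied to each supermartingale, bounds its probability by each of the two terms in the minimum. Summing over $h$ proves (2).

Each summand in (2) tends to 0 as $z\to\infty$, and $\sum_h\rho_h<\infty$. By dominated convergence the sum tends to 0. Since $V_m\to\infty$, the output is almost surely $h^*$ from some point on. □

Using the prior to control the tail of $H$ follows the arguments for correctly specified models [2, 12]. Lemma 1 makes this possible when the noise is adaptive and only bounded.

McCreath asks for the expected number of examples needed before the learner is correct. The bound (2) gives an upper estimate.

**Corollary 1.** *In Theorem 1 take the constant schedule $1-\epsilon>0$. Let $T$ be the last time at which the output differs from $h^*$, or 0 if there is none. Then*
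$$\mathbf ET\le\frac8{(1-\epsilon)^2}\sum_{h:\,\mathrm{err}(h)>0}\frac{\rho_h\bigl(1+\frac12\max\{0,\ln(1/\rho_h)\}\bigr)}{\mathrm{err}(h)}.$$

*Proof.* Bound $\Pr(T\ge m)$ by (2) with $z=m(1-\epsilon)^2$, and sum over $m\ge1$. With $a=(1-\epsilon)^2\mathrm{err}(h)/8$, the hypothesis $h$ contributes at most $\int_0^\infty\min\{\rho_h,\sqrt{\rho_h}e^{-ay}\}\,dy$. This equals $\rho_h(1+\frac12\ln(1/\rho_h))/a$ if $\rho_h\le1$, and is at most $\rho_h/a$ otherwise. □

## 4 Probabilistic Identification without the Distribution

Algorithm 1 is given $\theta$ and a schedule. We now withhold both.

### 4.1 A single comparison

A *probe* is a total computable function $\varphi:X\to\mathbb Q\cap[0,1]$. Put $d=\mathbf E_D\varphi$ and $\kappa=\mathrm{Cov}_D(\varphi,1_c)$. Since $\mathrm{Cov}_D(\varphi,1_{c^s})=s\kappa$, equation (1) gives
$$\mathbf E\bigl[s_t(\varphi(x_t)-d)\mid\mathcal F_{t-1}\bigr]=\frac{(1-\mu_t)\,\kappa}{\theta(c^{s_t})}.\tag{3}$$

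We wish to detect that $\kappa>0$ without knowing $d$. Comparing the current averages for the two labels is not enough, as their gap may close faster than the rarer label can resolve it. Instead we look for a number $v$ such that the positive examples have at some time been shown to run above $v$, and the negative examples have at some time been shown to run below it. The two times may be arbitrarily far apart.

Evidence is measured by the betting capital of Waudby-Smith and Ramdas [26], and is retained as in the confidence sequences of Darling and Robbins [5]. Trying all partial computable betting rules is a standard device in algorithmic randomness, where Vovk [25] gave an effective form of Kakutani's theorem.

Let $\lambda^1,\lambda^2,\dots$ be an effective enumeration of the partial computable maps from $\mathrm{SEQ}\times\{\pm1\}$ to $\mathbb Q\cap[0,\frac12]$. Write $\lambda^r_t=\lambda^r(\sigma_{t-1},s_t)$. For a label $s$ and $v\in[0,1]$ let
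$$W^s_{r,m}(v)=\prod_{t\le m:\ s_t=s}\bigl(1+\lambda^r_t\,s\,(\varphi(x_t)-v)\bigr),$$
whenever the stakes involved are defined. Each factor lies in $[\frac12,\frac32]$.

Fix $k\in\mathbb N$. The label $s$ *certifies* $v$ if $W^s_{r,m}(v)>2^{r+k+1}$ for some $r$ and $m$. The procedure $\mathrm{TEST}(\varphi,k)$ searches, by dovetailing, for a rational $v\in[0,1]$ that both labels certify. It *accepts* if it finds one. It reads at most one new example per step, so acceptance within $m$ steps is decidable from $\sigma_m$.

If approximations of $d$ to any precision are available, we may use the *assisted* test. In it, $+1$ also certifies every $v<d$, and $-1$ also certifies every $v>d$.

**Lemma 2.** *(a) If $\kappa\le0$, then on any source either form of $\mathrm{TEST}(\varphi,k)$ accepts with probability at most $2^{-k}$.*

*(b) If $\kappa>0$ and the source is informative and two-sided, then $\mathrm{TEST}(\varphi,k)$ accepts almost surely. For the assisted test the source need not be two-sided.*

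*Proof.* (a) For the analysis, replace undefined stakes by 0. By (3), each $(W^s_{r,m}(d))_m$ is a nonnegative supermartingale. By Ville's inequality, the probability that any of them ever exceeds its threshold is at most $2\sum_{r\ge1}2^{-r-k-1}=2^{-k}$.

Suppose none does. If $v\ge d$, then $W^{+1}_{r,m}(v)\le W^{+1}_{r,m}(d)$, so $+1$ does not certify $v$. If $v\le d$, then $W^{-1}_{r,m}(v)\le W^{-1}_{r,m}(d)$, so $-1$ does not certify $v$. Both statements remain true for the assisted test. Hence the test does not accept.

(b) We first record a growth bound. Let $Y_t\in[-1,1]$ be $\mathcal F_t$-measurable, let $\lambda_t\in[0,\frac12]$ be $\mathcal F_{t-1}$-measurable, and put $y_t=\mathbf E[Y_t\mid\mathcal F_{t-1}]$. For $|z|\le\frac12$ we have $(1+z)^{-1}\le1-z+2z^2$, so
$$\mathbf E\bigl[(1+\lambda_tY_t)^{-1}\mid\mathcal F_{t-1}\bigr]\le\exp(-\lambda_ty_t+2\lambda_t^2).$$
Thus $\prod_{t\le m}e^{\lambda_ty_t-2\lambda_t^2}/(1+\lambda_tY_t)$ is a nonnegative supermartingale, and is almost surely bounded. That is, for an almost surely finite $K$ and all $m$,
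$$\sum_{t\le m}\ln(1+\lambda_tY_t)\ge\sum_{t\le m}(\lambda_ty_t-2\lambda_t^2)-K.\tag{4}$$

*One label certifies a point strictly beyond $d$.* Let $\gamma$ be a computable schedule witnessing that the source is informative. For each rational $a\in(0,\frac12]$, the rule $a\gamma$ equals some $\lambda^r$. Apply (4) to this rule with $Y_t=s_t(\varphi(x_t)-d)$. By (3), $y_t\ge\kappa(1-\mu_t)$. Hence almost surely, for all such $a$ at once and all $m$ with $V_m>0$,
$$\ln W^{+1}_{r,m}(d)+\ln W^{-1}_{r,m}(d)\ge aV_m(\kappa\eta_m-2a)-K_a.$$
On almost every outcome we may choose $a$ with $2a<\kappa\limsup_m\eta_m$. The right side is then unbounded above. So $W^s_{r,m}(d)>2^{r+k+1}$ for some label $s$ and some finite $m$.

Now $W^s_{r,m}(v)$ is a polynomial in $v$, and $0<d<1$ because $\kappa\ne0$. By continuity, $s$ certifies some rational $v\in(0,1)$ with $s(v-d)>0$.

*The other label certifies the same point.* For the assisted test this holds by definition. Otherwise, fix any label $s$ and any rational $v\in(0,1)$ with $\delta=s(v-d)>0$. Choose a rational $b\in(0,\delta/3]$. Let $\lambda^{r'}$ stake $b$ on examples labelled $-s$, and 0 on the others.

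Apply (4) with $Y_t=s_t(\varphi(x_t)-v)$. When $s_t=-s$, equation (3) gives $y_t\ge s_t(d-v)=\delta$. Each such example therefore adds at least $b\delta-2b^2\ge b^2$ to the right side of (4). There are infinitely many of them, so $W^{-s}_{r',m}(v)\to\infty$ almost surely, and $-s$ certifies $v$.

There are only countably many pairs $(s,v)$. So almost surely this conclusion holds for all of them, including the pair found above. The test therefore accepts. □

### 4.2 An arbitrary uniformly decidable class

Define the probes $\varphi_{ij}=\frac12(1+1_{h_j}-1_{h_i})$, and fix a computable listing of all pairs $(i,k)\in\mathbb N^2$. The learner is Gold's identification by enumeration, except that each hypothesis is listed once for every confidence level.

> **Input:** $H$ and $\sigma_m$.
> Call $(i,k)$ *cancelled* if $i,k\le m$ and, for some $j\le m$, $\mathrm{TEST}(\varphi_{ij},j+k)$ accepts within $m$ steps.
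> **Output:** $h_i$, where $(i,k)$ is the first pair that is not cancelled.
>
> **Algorithm 2:** Identification without the distribution or the noise

**Theorem 2.** *Let $H$ be any uniformly decidable hypothesis space. Algorithm 2 is a computable learner that depends only on $H$. For every distribution $D$ and every concept $c$ with a correct hypothesis in $H$, it identifies $c$ from every informative two-sided source.*

*If the learner can approximate the numbers $\theta(h_i)$ and uses the assisted test, then "two-sided" may be replaced by the condition $0<\theta(c)<1$.*

*Proof.* At each time only finitely many tests are run, each for finitely many steps, and only finitely many pairs are cancelled. So the learner is total and computable. The assisted test is available in the second case because $\mathbf E_D\varphi_{ij}=\frac12(1+\theta(h_j)-\theta(h_i))$.

In both cases $0<\theta(c)<1$. For every $h$,
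$$\mathrm{Cov}_D(1_c-1_h,1_c)=(1-\theta(c))\,\theta(c\setminus h)+\theta(c)\,\theta(h\setminus c).$$
This is zero if $h$ is correct, and positive otherwise.

Suppose $h_i$ is correct. Then every $\varphi_{ij}$ has $\kappa\le0$. By Lemma 2(a), the probability that $(i,k)$ is ever cancelled is at most $\sum_{j\ge1}2^{-j-k}=2^{-k}$. Letting $k\to\infty$, we see that almost surely some pair is never cancelled.

Suppose $h_i$ is incorrect, and let $h_j$ be correct. Then $\varphi_{ij}$ has $\kappa>0$. By Lemma 2(b), almost surely every pair $(i,k)$ is eventually cancelled. This holds for all incorrect $h_i$ at once, as there are countably many.

Thus almost surely there is a first pair that is never cancelled, and its hypothesis is correct. Cancellation is permanent, so after finite time the finitely many earlier pairs are all cancelled. From then on the output does not change. □

### 4.3 All identifiable classes

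Some learnable classes lie in no uniformly decidable hypothesis space. In this subsection $X=\mathbb N$, hypotheses are arbitrary programs, and a program is correct if it computes $1_c$.

A class $C$ is *identifiable from an informant* if there is a total computable $G$ such that, for each $c\in C$, the outputs $G(1_c(1),\dots,1_c(n))$ converge to a correct program [9]. Montagna and Simi [18] related this notion to stochastic learning from noise free data with an approximately computable distribution. The following allows an unknown distribution and noise up to the threshold.

**Theorem 3.** *Let $C$ be a class of decidable sets other than $\emptyset$ and $\mathbb N$. The following are equivalent.*

*(a) $C$ is identifiable from an informant.*

*(b) One computable learner identifies every $c\in C$ from every informative two-sided source, for every $D$ of full support.*

*(c) Some computable learner identifies every $c\in C$ from the noise free source with alternating labels and $D(x)=2^{-x}$.*

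*Proof.* Clearly (b) implies (c).

Assume (c). Given the values of $1_c$ and a fair coin, the source in (c) can be simulated by rejection sampling. So a coin-tossing machine identifies $C$ from an informant with probability one. Pitt [19] proved that if such a machine identifies each member of a class of total computable functions with probability greater than $\frac12$, then a deterministic machine identifies the class. This gives (a).

Assume (a), with learner $G$. Issue the *verdict* "$x\in c$" at level $k$ when $\mathrm{TEST}(1_{\{x\}},k+x)$ accepts. Issue "$x\notin c$" at level $k$ when $\mathrm{TEST}(1-1_{\{x\}},k+x)$ accepts. At time $m$, the tests with $x,k\le m$ are run for $m$ steps.

The covariance of $1_{\{x\}}$ with $1_c$ is $D(x)(1_c(x)-\theta(c))$. It is positive for $x\in c$ and negative otherwise. By Lemma 2, almost surely every true verdict is issued at every level. The expected number of false verdicts is at most $\sum_{k,x}2^{-k-x}=1$. So almost surely there is a least $k^*$ such that no false verdict of level at least $k^*$ is ever issued.

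Let $k_m$ be the least $k$ such that the verdicts of level at least $k$ issued by time $m$ do not contradict one another. Then $k_m\le k^*$. If $k<k^*$, some false verdict has level at least $k$, and it is eventually contradicted by the true verdict of the same level. Hence $k_m=k^*$ for all large $m$.

At time $m$ the learner applies $G$ to the longest initial segment of $\mathbb N$ decided by the verdicts of level at least $k_m$. These segments are eventually correct, and their lengths tend to infinity. So the output converges to a correct program, which proves (b). □

### 4.4 The conditions cannot be dropped

The four parts of the next theorem concern, in order, the divergence of $V_m$, two-sidedness, the computability of the schedule, and the condition $0<\theta(c)<1$. Parts (a) to (c) apply to all learners, computable or not.

**Theorem 4.** *(a) Fix $D$, a label sequence, and noise levels $\mu_t\in(0,1]$ with $\sum_t(1-\mu_t)^2<\infty$. Let $\theta(c),\theta(c')\in(0,1)$ and $\theta(c\,\Delta\,c')>0$. No learner identifies both $c$ and $c'$.*

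*(b) Fix a constant noise level $\mu\in(0,1)$ and a label sequence in which some label occurs only finitely often. There are pairs $(c,D)$ and $(c',D')$ on three instances such that no learner succeeds on both.*

*(c) Let $D$ be uniform on $\{1,2\}$ and let the labels alternate. No learner identifies both $\{1\}$ and $\{2\}$ for every fixed sequence $\mu_t\in\{0,1\}$ with $\sum_t(1-\mu_t)^2=\infty$.*

*(d) Let $D$ be uniform on $X=\{1,2\}$ and let all labels be positive. No computable learner identifies both $X$ and $\{1\}$ from every informative source.*

*Proof.* If the two laws of the data have the same null sets, a learner that succeeds under both must converge to a hypothesis that is correct for both. This is impossible in (a) and (b), so there it suffices to compare null sets.

(a) Let $f_t$ be the density in (1). It is positive, and
$$(\sqrt{f_t}-1)^2\le(f_t-1)^2\le(1-\mu_t)^2/\theta(c^{s_t})^2.$$
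By Kakutani's theorem, the law of the instances has the same null sets as $D^\infty$. The same holds for $c'$.

(b) Suppose the negative label occurs finitely often. Take $c=\{1,2\}$, $c'=\{1,3\}$ and
$$D=\Bigl(\frac{3(2-\mu)}{2(4-\mu)},\ \frac{3\mu}{4(4-\mu)},\ \frac14\Bigr).$$
Let $D'$ be $D$ with its last two entries exchanged. Then $\theta(c)=\frac34$. By (1), a positive instance has distribution $(1-\frac\mu2,\frac\mu4,\frac\mu4)$ under both pairs. The finitely many negative instances have full support under both. So the two laws have the same null sets. If the positive label is the one occurring finitely often, use the complements of $c$ and $c'$.

(c) We hide the clean examples at random times, as in random coin tossing [10]. Independently for each $t$, let $\mu_t=0$ with probability $1/(t+1)$, and $\mu_t=1$ otherwise. By the second Borel–Cantelli lemma, almost surely $\sum_t(1-\mu_t)^2=\infty$. By Fubini's theorem, a learner as described would identify both concepts from the averaged process. But that process is the source with noise levels $t/(t+1)$, which contradicts (a).

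(d) Suppose $M$ is such a learner. With target $X$ the instances are independent and uniform. So on uniform data $M$ converges to $X$ almost surely, and it also does so conditionally on any finite prefix.

Define a computable schedule by $\gamma(\sigma,s)=1$ if $M(\sigma)$ has extension $X$, and $\gamma(\sigma,s)=0$ otherwise. Consider the source for $\{1\}$ with $\mu_t=1-\gamma_t$. After any prefix, it produces uniform instances until $M$ next outputs $X$, and this happens almost surely. Hence $M$ outputs $X$ infinitely often, almost surely. The source therefore obeys $\gamma$ and is informative, yet $M$ fails on it. □

Theorems 2 and 4(a) together give a dichotomy. Fix a computable rational sequence $\mu_t\in(0,1]$ and any label sequence in which both labels recur. If $\sum_t(1-\mu_t)^2=\infty$, then Algorithm 2 identifies every admissible target in $H$ while knowing nothing about the environment. If the sum is finite, then a learner that knows $D$ and every $\mu_t$ cannot distinguish even two such targets.

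## 5 Example Sources and Concept Classes

The first example shows how little clean data Theorem 2 requires. Put $N_m=\sum_{t\le m}(1-\mu_t)$. When every $\mu_t$ is 0 or 1, this counts the clean examples among the first $m$.

**Proposition 1.** *A source is informative if almost surely $\liminf_m N_m/\sqrt{m/\ln m}>0$. For each $\beta>\frac12$ there are noise levels with $N_m=\Theta(\sqrt m/(\ln m)^\beta)$ to which Theorem 4(a) applies.*

*Proof.* Take the computable nonincreasing schedule $\gamma_t=1/\bigl\lceil\sqrt{t\lceil\lg(t+1)\rceil}\,\bigr\rceil$. Then $V_m\to\infty$ and $\sum_{t\le m}\gamma_t=\Theta(\sqrt{m/\ln m})$. So almost surely there are $b>0$ and $B\ge0$ such that $S_m=N_m-b\sum_{t\le m}\gamma_t\ge-B$ for all $m$. Summation by parts gives
$$\sum_{t\le m}\gamma_t(1-\mu_t)-bV_m=\gamma_mS_m+\sum_{t<m}(\gamma_t-\gamma_{t+1})S_t\ge-B\gamma_1.$$
Hence $\liminf_m\eta_m\ge b$.

For the second claim take $1-\mu_t=(t+2)^{-1/2}(\ln(t+2))^{-\beta}$, which is square summable. □

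The second example lies outside the hypothesis of [16]. It also shows that Corollary 1 cannot be replaced by an unconditional finite bound.

**Proposition 2.** *Let $H=(\mathbb N,\ \mathbb N\setminus\{1\},\ \mathbb N\setminus\{2\},\dots)$ and let $D$ have full support. Then $H$ is not g-sparse for any $g(i)=i^{-\alpha}$ with $\alpha<1$. Nevertheless, Algorithm 1 identifies each of its members from every source that obeys the schedule. For some $D$ and some prior, $\mathbf ET=\infty$ even without noise.*

*Proof.* The nonzero errors relative to the target $\mathbb N$ are $D(1),D(2),\dots$. These are summable, so they are not eventually bounded below by a positive multiple of $i^{-\alpha}$. Identification follows from Theorem 1.

For the last claim take $c=\mathbb N$, positive labels, $\mu_t=0$ and $\gamma_t=1$. Let $D(x)=2^{-x}$, $P(\mathbb N)=\frac12$ and $P(\mathbb N\setminus\{x\})=2^{-x-1}$. Let $m_x$ be the least $m$ with $(1-2^{-x})^m<2^{-x}$. Since $-\ln(1-y)\le2y$ for $0\le y\le\frac12$, we have $m_x\ge x2^{x-1}\ln2$.

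By the minimality of $m_x$, the instance $x$ is absent from the first $m_x$ examples with probability at least $2^{-x-1}$. In that case $\mathbb N\setminus\{x\}$ has a larger Q-value than $\mathbb N$ at time $m_x$, so $T\ge m_x$. Hence $\mathbf ET\ge(x\ln2)/4$ for every $x$. □

## 6 Discussion

Sparseness has no bearing on whether the Q-heuristic converges. The closeness of wrong hypotheses to the target affects only how long convergence takes. Knowledge of the instance distribution does not move the noise threshold either. It is needed only when one label stops appearing.

Two questions remain. Algorithm 2 searches through all partial computable betting rules, and we give no bound on its convergence time. It would be useful to know the best possible time in terms of $V_m$ and the frequency of the rarer label. Also, the threshold is exact for computable sequences of positive noise levels, but we have not characterized the arbitrary families of adaptive sources that a single learner can handle. Theorem 4(c) shows that divergence of $\sum_t(1-\mu_t)^2$ for each member of the family is not sufficient.

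## References

1. D. Angluin. Identifying languages from stochastic examples. Technical Report 614, Yale University, 1988.
2. A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37, 1991.
3. A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. In *COLT*, 1998.
4. T. Cover. On determining the irrationality of the mean of a random variable. *Annals of Statistics*, 1, 1973.
5. D. Darling and H. Robbins. Confidence sequences for mean, variance, and median. *Proceedings of the National Academy of Sciences*, 58, 1967.
6. A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 22, 1994.
7. A. Durand and O. Wintenberger. Power comparison of sequential testing by betting procedures. arXiv:2504.00593, 2025.
8. T. van Erven, P. Grünwald, N. Mehta, M. Reid, and R. Williamson. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16, 2015.
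9. E. M. Gold. Language identification in the limit. *Information and Control*, 10, 1967.
10. M. Harris and M. Keane. Random coin tossing. *Probability Theory and Related Fields*, 109, 1997.
11. M. M. Høgsgaard and C. Pabbaraju. Agnostic language identification and generation. arXiv:2601.23258, 2026.
12. M. Hutter. Discrete MDL predicts in total variation. arXiv:0909.4588, 2009.
13. S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 49, 1948.
14. P. Laird. *Learning from Good and Bad Data.* Kluwer, 1988.
15. A. Leshem. Computability limits of sequential hypothesis testing. arXiv:2605.02501, 2026.
16. E. McCreath. A probabilistic identification result. In *Algorithmic Learning Theory*, LNAI 1968, pages 131–140, 2000.
17. A. Menon, B. van Rooyen, C. S. Ong, and R. Williamson. Learning from corrupted binary labels via class-probability estimation. In *ICML*, 2015.
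18. F. Montagna and G. Simi. Paradigms in measure theoretic learning and in informant learning. *Studia Logica*, 62, 1999.
19. L. Pitt. Probabilistic inductive inference. *Journal of the ACM*, 36, 1989.
20. A. Podkopaev and A. Ramdas. Sequential predictive two-sample and independence testing. arXiv:2305.00143, 2023.
21. A. Ramdas. Log-optimal two-sample testing by betting. arXiv:2611.19062, 2026.
22. S. Shekhar and A. Ramdas. Nonparametric two-sample testing by betting. arXiv:2112.09162, 2021.
23. J. Ville. *Étude critique de la notion de collectif.* Gauthier-Villars, 1939.
24. P. Vitányi and N. Chater. Identification of probabilities. arXiv:1708.01611, 2017.
25. V. Vovk. On a randomness criterion. *Soviet Mathematics Doklady*, 35, 1987.
26. I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86, 2024.
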